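# OPTIMAL AGGREGATION AND EXACT EFFICIENCY OF MULTIPLE DATA SPLITTING AT SMALL SIGNIFICANCE LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tests for ultrahigh-dimensional regression coefficients often learn a statistic on one part of the data, apply it to another part, and aggregate over several splits. We study any fixed, prespecified collection of possibly overlapping splits in a linear model with Gaussian errors, together with all aggregation rules that are valid for every learner. We first show that a weighted product of split e-values is valid if and only if its weights satisfy explicit information inequalities. This gives a rule for combining split p-values that is optimal to first order as the level tends to zero. We then find the exact worst-case efficiency of every such collection, relative to all invariant tests, when the level tends to zero and the power tends to one. Learned additive statistics attain this efficiency, and neither they nor tests on a screened submodel can exceed it. Repeated half-splitting has efficiency $1/2$ for every number of splits, and $K$-fold cross-fitting has efficiency $1/K$. The best efficiency with $M$ splits is $M/(M+1)$, and it is attained by nested training sets.

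*Key words and phrases:* Cross-fitting, hypothesis testing, information inequality, multiple data splitting, relative efficiency, ultrahigh dimensionality.

## 1. Introduction

When there are far more predictors than observations, a useful test statistic usually has to be learned from the data. Data splitting keeps the resulting test valid, but it spends part of the sample on learning. A common remedy is to split many times. For example, Guo et al. (2022) screen predictors on one half of the sample and apply a conditional U-statistic test to the other half. They call this procedure CUTS, and they call its aggregate over repeated splits $\mathrm{CUTS}_M$. In one of their gene expression analyses, a single split gives the p-value 0.137, whereas 50 splits give 0.0002. This raises the question of how much of the loss further splits can recover, and how they should be chosen and combined.

We consider independent and identically distributed rows from the model
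$$Y_i=\beta_*+\mathbf X_{0i}^{\mathrm T}\boldsymbol\beta_0+\mathbf X_{1i}^{\mathrm T}\boldsymbol\beta_1+\varepsilon_i,\qquad i=1,\dots,N. \tag{1.1}$$
Here $\mathbf X_{0i}\in\mathbb R^q$, $\mathbf X_{1i}\in\mathbb R^{p-q}$ and $N>q+1$. The errors are $N(0,\sigma^2)$ and independent of the predictors. The distribution of the predictors is arbitrary, and $\beta_*$, $\boldsymbol\beta_0$ and $\sigma$ are unknown. We test
$$H_0:\boldsymbol\beta_1=\mathbf 0\qquad\text{versus}\qquad H_1:\boldsymbol\beta_1\ne\mathbf 0. \tag{1.2}$$

The cost of a single split has been studied since Moran (1973) and Cox (1975), mainly for particular statistics or classes of alternatives. Kim and Ramdas (2024) found a loss of a factor $\sqrt2$ for cross U-statistics. Gerber, Han and Polyanskiy (2023) obtained minimax rates with classifier-based tests, and Gui et al. (2026) chose the splitting ratio adaptively.

For multiple splits, the standard rules use only the marginal validity of the p-values (Meinshausen, Meier and Bühlmann (2009); DiCiccio, DiCiccio and Romano (2020); Vovk and Wang (2020)), or this together with exchangeability (Gasparin, Wang and Ramdas (2025)). Split p-values have more structure, because each is valid conditionally on its training set. For nested splits, this structure allows evidence to be multiplied (Dawid (1984); Brannath, Posch and Bauer (2002); Wasserman, Ramdas and Balakrishnan (2020)). Guo and Shah (2025) take another route, and recalibrate the aggregate for the particular learner by subsampling. To our knowledge, for a general collection of splits, neither the best rule that is valid for all learners nor the resulting efficiency has been determined.

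This paper makes three contributions. Throughout, the number and pattern of the splits are fixed in advance, and an aggregation rule must be valid for all learners.

First, we characterize the valid product rules exactly, and construct a rule that is optimal to first order at small levels. To that order, the Bonferroni and Fisher rules are its two extreme cases.

Second, we give a formula for the efficiency of every collection of splits. Any invariant test with a small level and power near one, based on less than this fraction of the sample, can be matched by split tests with additive second stages. The guarantee is uniform over dimensions, predictor distributions and alternatives. No larger fraction can be guaranteed with additive or screened second stages, even for sparse alternatives and independent Gaussian predictors.

Third, we optimize the formula. The efficiency is at most one minus the largest gap between the training fractions, and nested splits attain this bound. Repeating a split at the same ratio, as $\mathrm{CUTS}_M$ does, leaves the efficiency unchanged.

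Several of our tools come from other areas. The duality between product inequalities and entropy inequalities is that of Carlen and Cordero-Erausquin (2009); see also Finner (1992) and Madiman and Tetali (2010). Our extremal p-values use type classes, as in Chan and Yeung (2002). Closely related bounds occur for guessing games (Riis (2007)) and database joins (Abo Khamis, Ngo and Suciu (2017)). Our learner starts from the sequential test that Koning and van Meer (2025) induce from a fixed-sample test, and averages it as in online-to-batch conversion (Littlestone (1989)). To compare learners whose training sets are not nested, we use reverse hypercontractivity (Mossel, Oleszkiewicz and Sen (2013)).

Section 2 develops the aggregation rule, and Section 3 gives the efficiency formula. Section 4 evaluates it in examples, and Section 5 discusses its scope. Proofs are in the Appendix.

## 2. Aggregation of Split P-values

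### 2.1. Splitting designs

We remove the nuisance parameters by random substitution (Durbin (1961)). Let $\mathbf P$ be the projection onto the columns of $\mathbf Z=(\mathbf 1,\mathbf X_0)$. Draw $\boldsymbol\varepsilon^\circ\sim N(\mathbf 0,\mathbf I_N)$ independently of the data, and put
$$\mathbf Y^*=\mathbf P\boldsymbol\varepsilon^\circ+\|(\mathbf I-\mathbf P)\boldsymbol\varepsilon^\circ\|\,\frac{(\mathbf I-\mathbf P)\mathbf Y}{\|(\mathbf I-\mathbf P)\mathbf Y\|}. \tag{2.1}$$
Under $H_0$, $\mathbf Y^*$ is $N(\mathbf 0,\mathbf I_N)$ and independent of the predictors. We write $P_0$ and $\mathbb E_0$ for null probabilities and expectations.

A statistic is *invariant* if it is unchanged by $\mathbf Y\mapsto c\mathbf Y+\mathbf Z\mathbf b$ for all $c>0$ and all $\mathbf b$. On any subset of the rows, an invariant statistic takes the same value for $\mathbf Y^*$ as for $\mathbf Y$. From now on, the responses are the $Y_i^*$.

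Each row is assigned independently to one of $K$ folds, with probabilities $\pi_1,\dots,\pi_K>0$. A *design* $\mathcal D$ consists of these probabilities and $M$ pairs $(A_m,B_m)$ of disjoint subsets of $[K]=\{1,\dots,K\}$, with $B_m\neq\emptyset$. Split $m$ trains on the folds in $A_m$ and tests on those in $B_m$. Its training and testing fractions are
$$a_m=\sum_{k\in A_m}\pi_k,\qquad b_m=\sum_{k\in B_m}\pi_k .$$
For example, $M$ independent random half-splits form a design with $K=2^M$.

Let $\mathcal G_m$ be generated by the predictors of all rows, the fold labels, the training responses of split $m$, and any further random numbers independent of the predictors, the labels and $\mathbf Y^*$. A *split p-value* $p_m$ is a function of $\mathcal G_m$ and the test responses of split $m$ such that
$$P_0(p_m\le u\mid\mathcal G_m)\le u,\qquad 0\le u\le1.$$
A *split e-value* $E_m\ge0$ is a function of the same arguments with $\mathbb E_0(E_m\mid\mathcal G_m)\le1$.

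An *aggregation rule* is a rejection region $\mathcal R\subset[0,1]^M$. It is *valid at level* $\alpha$ if $P_0\{(p_1,\dots,p_M)\in\mathcal R\}\le\alpha$ for all split p-values. We write $L=\log(1/\alpha)$.

### 2.2. The optimal rule

For $w\in[0,\infty)^M$, let $\ell_k=\sum_{m:k\in B_m}w_m$ be the total weight of the splits that test on fold $k$. Let $\mathcal W$ be the set of $w$ such that every $\ell_k\le1$ and
$$H(\xi_1,\dots,\xi_K)\le\sum_{m=1}^Mw_mH(\xi_{B_m}\mid\xi_{A_m})+\sum_{k=1}^K(1-\ell_k)H(\xi_k) \tag{2.2}$$
for all finite-valued random variables $\xi_1,\dots,\xi_K$. Here $H$ is Shannon entropy and $\xi_S=(\xi_k)_{k\in S}$.

The set $\mathcal W$ is a compact convex subset of $[0,1]^M$, and it contains the origin and the unit vectors. Define
$$\Lambda(x)=\max_{w\in\mathcal W}\sum_mw_mx_m,\qquad x\ge0.$$
Then $\Lambda$ is nondecreasing and $\max_mx_m\le\Lambda(x)\le\sum_mx_m$.

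Let $s_\alpha$ be the smallest $s\ge0$ with $(s+2)^Me^{M-s}\le\alpha$. Thus $s_\alpha=L+O(\log L)$ as $\alpha\to0$. We propose to reject $H_0$ if
$$\Lambda(-\log p_1,\dots,-\log p_M)\ge s_\alpha. \tag{2.3}$$

**Theorem 1.** *Fix a design and let $N\ge K$.*

*(a) For $w\ge0$, the inequality $\mathbb E_0\prod_mE_m^{w_m}\le1$ holds for all split e-values if and only if $w\in\mathcal W$.*

*(b) All split p-values satisfy $P_0(p_m\le e^{-x_m}\text{ for all }m)\le e^{-\Lambda(x)}$ for $x\ge0$. Rule (2.3) is valid at level $\alpha$.*

*(c) For every $\delta>0$, there is $\alpha_0=\alpha_0(\mathcal D,\delta)>0$ such that every rule valid at a level $\alpha\le\alpha_0$ is contained in*
$$\{\Lambda(-\log p_1,\dots,-\log p_M)\ge(1-\delta)L\}.$$

## 3. Efficiency of Multiple Splitting

### 3.1. An efficiency formula

A split test with an unrestricted second stage could ignore its training set and do all of its learning on the test set. We therefore consider the following two types of split p-values.

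(C1) *Additive.* The p-value is a nonincreasing function of $\sum_ig(i,Y_i^*)$, where the sum is over the test rows. This function and the real-valued score $g$ are determined by $\mathcal G_m$.

(C2) *Screened to size $d$.* A set $\widehat S$ of at most $d$ columns of $\mathbf X_1$ is selected using only the training rows. The p-value depends on the data only through the training rows and the test rows of $(\mathbf X_0,\mathbf X_{1,\widehat S},\mathbf Y^*)$.

Type (C1) includes split likelihood ratio tests based on $\mathbf Y^*$ and linear statistics in a learned direction. Type (C2) allows any test on the selected submodel. It includes CUTS, when its statistic is studentized invariantly and calibrated exactly.

Define
$$\operatorname{eff}(\mathcal D)=\max_{w\in\mathcal W}\ \min_{0\le t\le1}\Big\{t+\sum_{m:\,a_m>t}w_mb_m\Big\}. \tag{3.1}$$
To interpret (3.1), suppose that a signal can be located once slightly more than a fraction $t$ of the sample has been seen. A test on $\rho N$ rows then gathers evidence from $(\rho-t)N$ of them. The split procedure gathers evidence only from the splits with $a_m>t$, and it must discount their overlap by weights in $\mathcal W$.

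A *benchmark* is any nonrandomized invariant test $\phi$ of (1.2), based on $n$ rows, that has level $\alpha$ under the distribution of the predictors. The next two theorems show that (3.1) is the exact worst-case efficiency relative to benchmarks.

**Theorem 2.** *Let $0<\rho<\operatorname{eff}(\mathcal D)$ and $\delta>0$. There is $\delta_0>0$, depending only on $\mathcal D$, $\rho$ and $\delta$, with the following property. Let $\alpha\le\delta_0$, $N\ge1/\delta_0$ and $n\le\rho N$, and let $\phi$ be any benchmark. Then Algorithm 2 below, with suitable constants, gives split p-values of type (C1) such that rule (2.3) has power at least $1-\delta$ at every alternative where $\phi$ has power at least $1-\delta_0$.*

**Theorem 3.** *Let $\rho>\operatorname{eff}(\mathcal D)$ and fix $q$. Suppose that $N\to\infty$ and $\alpha\to0$, with $L=N^{o(1)}$. There are dimensions $p$ with $\log p=O(L)$, and finite sets $\Theta_N$ of vectors $\boldsymbol\beta_1$ with at most $M+1$ nonzero entries, such that the following hold for $N(\mathbf 0,\mathbf I_p)$ predictors and $\sigma=1$.*

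*(a) Some benchmark on $\lfloor\rho N\rfloor$ rows has power tending to one uniformly on $\Theta_N$.*

*(b) Let each $p_m$ be of type (C1), or of type (C2) with $\log d=o(L)$. Then the average power over $\Theta_N$ of any rule valid at level $\alpha$ tends to zero.*

Taking $L=(\log N)^2$ in Theorem 3 covers every screening size $d\le N$.

The formula can be optimized without knowing $\mathcal W$ completely. Let $0=t_0<t_1<\cdots$ be the distinct values among $0,a_1,\dots,a_M$. They cut $[0,1]$ into intervals, and we write $\operatorname{gap}(\mathcal D)$ for the length of the longest one. The *forward design* with these training fractions has one fold for each interval. Its $j$th split trains on the first $j$ folds and tests on the next fold.

**Proposition 1.** *Every $w\in\mathcal W$ satisfies*
$$\sum_{m:\,a_m\ge t}w_mb_m\le1-t,\qquad 0<t<1. \tag{3.2}$$
*Consequently, $\operatorname{eff}(\mathcal D)\le1-\operatorname{gap}(\mathcal D)$, with equality for forward designs. The largest efficiency among designs with $M$ splits is $M/(M+1)$.*

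### 3.2. A procedure that attains the bound

Write $\rho^*=\operatorname{eff}(\mathcal D)$ and choose $\kappa\in(\rho/\rho^*,1)$. Formula (3.1) gives $\rho^*\le\max_ma_m$, so there is a first index $J$ with $t_J\ge\rho^*$. For $0\le j\le J$, put
$$u_j=\kappa\min(t_j,\rho^*),\qquad n_j=\lfloor u_jN\rfloor .$$
For $1\le j\le J$, *block* $j$ consists of the steps $n_{j-1}+1,\dots,n_j$, and its length is $\Delta_j=n_j-n_{j-1}$. The constants $\eta\in(0,1)$ and $s,R\in\mathbb N$ are chosen in the proof of Theorem 2.

Let $r$ be a list of at most $n$ distinct rows. Complete it to length $n$ by sampling other rows without replacement. Keep the predictors of the added rows, but give them fresh $N(0,1)$ responses. Define $\psi(r)$ to be $\alpha$ plus the probability that $\phi$ rejects on the completed list.

For $|r|<n$ and $i\notin r$, let $\psi(r;i,y)$ be the same quantity for $r$ followed by row $i$ with response $y$. With $\Phi$ the standard normal distribution, put
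$$\bar\psi(r;i)=\int\psi(r;i,y)\,d\Phi(y),\qquad f(r;i,y)=\frac{\psi(r;i,y)}{\bar\psi(r;i)}.$$
These quantities use no responses outside $r$.

---

**Algorithm 1.** A run along an ordering $I_1,I_2,\dots$ of some of the rows.

**Step 1.** (Start) Let $r$ be empty, and set $k=0$ and $B=L/s$.

**Step 2.** (Update) For $t=1,2,\dots$, proceed as follows. If $|r|<n$ and $k<s$, set $f_t=f(r;\cdot,\cdot)$; then append $I_t$ to $r$ if $f_t(I_t,Y^*_{I_t})\le e^B$, and otherwise increase $k$ by one. If instead $|r|=n$ or $k=s$, set $f_t\equiv1$.

**Step 3.** (Gains) Set $G_t=(1-\eta)\min\{\log f_t(I_t,Y^*_{I_t}),B\}$.

**Step 4.** (Rates and scores) The rate $\Gamma_j$ is the positive part of the mean of $G_t$ over block $j$. The score $g_j(i,y)$ is the mean of $\log\{\eta+(1-\eta)f_t(i,y)\}$ over block $j$. If the ordering has fewer than $n_j$ rows, set $\Gamma_j=0$. Whenever $\Gamma_j=0$, use $g_j\equiv0$ instead.

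---

**Algorithm 2.** The p-value of split $m$.

**Step 1.** (Subsets) For each $1\le j\le J$ with $t_j\le a_m$, form $S_j$ by keeping each training row independently with probability $t_j/a_m$.

**Step 2.** (Search) For each such $j$, repeat the following independently $R$ times. Keep each row of $S_j$ independently with probability $\sqrt\kappa$, order the kept rows at random, apply Algorithm 1, and record $(\Gamma_j,g_j)$.

**Step 3.** (Test) Let $g$ be a recorded score with the largest rate, or $g\equiv0$ if $a_m=0$. Let $T_m=\sum_ig(i,Y_i^*)$, summed over the test rows, and return $p_m=\min(1,e^{-T_m})$.

---

Jensen's inequality gives $\int e^{g(i,y)}d\Phi(y)\le1$ for every test row $i$. Hence $e^{T_m}$ is a split e-value, and $p_m$ is a split p-value of type (C1).

We add two remarks on the scope of Theorem 3.

**Remark 1.** The p-values constructed to prove Theorem 1(c) use only the responses and the fold labels, so they are of type (C2). Theorem 3 therefore remains true if a rule is only required to be valid for screened p-values.

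**Remark 2.** The quantile rule of Meinshausen, Meier and Bühlmann (2009), used in $\mathrm{CUTS}_M$, rejects only if at least a fixed fraction $\gamma_{\min}$ of the p-values are at most $\alpha$. By Markov's inequality, its power is at most $\gamma_{\min}^{-1}$ times the mean power of the individual splits. Thus the failure of single half-splits in Theorem 3 carries over to this rule even when $M$ grows arbitrarily fast.

## 4. Examples

**Example 1** (Complementary splits). Suppose that $A_m\cup B_m=[K]$ for every $m$, with $K\ge2$. Take $\xi$ in (2.2) to be uniform on the binary vectors of even parity. This gives $\sum_mw_m\le1$, so $\Lambda(x)=\max_mx_m$. The Bonferroni rule is therefore optimal to first order.

If all training fractions equal $a$, then (3.1) is $\min(a,1-a)$. Repeated half-splitting has efficiency $1/2$, and $K$-fold cross-fitting has efficiency $1/K$. Varying the ratio helps, but only to a limited extent.

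**Proposition 2.** *The largest efficiency among designs with $M$ complementary splits is $1-(1+1/M)^{-M}$.*

Table 1. Values of $\operatorname{eff}(\mathcal D)$ for designs with $M$ splits.

| Design | Formula | $M=2$ | $M=5$ | $M=20$ |
|---|---|---|---|---|
| $M$-fold cross-fitting | $1/M$ | 0.500 | 0.200 | 0.050 |
| Repeated half-splitting | $1/2$ | 0.500 | 0.500 | 0.500 |
| Best complementary splits | $1-(1+1/M)^{-M}$ | 0.556 | 0.598 | 0.623 |
| Forward, equal folds | $M/(M+1)$ | 0.667 | 0.833 | 0.952 |

**Example 2** (Cyclic splits). Place $K$ equal folds on a circle, and test each after training on the $h$ preceding folds, where $1\le h<K$. By the chain rule for entropy, the indicator vector of any $K-h$ consecutive splits belongs to $\mathcal W$. Averaging over rotations shows that $(E_1\cdots E_K)^{1-h/K}$ has null mean at most one. By (3.2), no larger exponent is valid.

**Example 3** (General information inequalities). Consider a nontrivial candidate inequality $\sum_S\lambda_SH(\xi_S)\le0$ over nonempty $S\subset[K]$. Suppose that it is balanced, meaning that $\sum_{S\ni k}\lambda_S=0$ for each $k$. Let $\lambda_+$ be the sum of its positive coefficients.

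Use the split $(S,S^c)$ for each proper subset with $\lambda_S>0$, and the split $(\emptyset,S)$ whenever $\lambda_S<0$. Give each the weight $|\lambda_S|/\lambda_+$. Then every $\ell_k$ equals one, and (2.2) is exactly the candidate inequality.

Describing $\mathcal W$ for all designs therefore includes describing all balanced linear information inequalities. For instance, the non-Shannon inequality of Zhang and Yeung (1998) gives a valid rule for 11 splits of four folds.

## 5. Discussion

At small levels, and for rules that are valid for all learners, the worst-case loss from splitting is reduced by spreading out the training sizes. It is not reduced by repeating one size. This does not conflict with the gains reported by Guo et al. (2022), which concern a particular learner at level 0.05.

Our efficiency results treat a fixed number of prespecified splits, with both error probabilities tending to zero. They do not cover rules that are recalibrated for one learner. Algorithm 2 uses the predictors of all rows, and we make no claim that it is computationally practical. We have not determined the efficiency at a fixed level and power, or the best rule when $M$ grows like a power of $1/\alpha$.

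## Appendix

## A. Technical Proofs

A *profile* is a set function $D(S)=\sum_{k\in S}c_k-H(\xi_S)$, where the $\xi_k$ are finite-valued and $c_k\ge H(\xi_k)$. Write $D(B\mid A)=D(A\cup B)-D(A)$, which is nonnegative. A sum of profiles is a profile, by taking independent copies.

A vector $w\ge0$ belongs to $\mathcal W$ if and only if
$$\sum_mw_mD(B_m\mid A_m)\le D([K])\quad\text{for every profile }D. \tag{A.1}$$
Indeed, (A.1) is (2.2) with $c_k$ in place of $H(\xi_k)$ in the last sum, and letting $c_k\to\infty$ forces $\ell_k\le1$.

We first prove five lemmas.

**Lemma 1.** *Fix a profile $D$. For $T\to\infty$, there are events $F_m$, determined by the labels and the responses in the folds $A_m\cup B_m$, such that uniformly in $N\ge K$,*
$$P_0(F_m\mid\mathcal G_m)\le e^{-TD(B_m\mid A_m)+o(T)},\qquad P_0\Big(\bigcap_mF_m\Big)\ge e^{-TD([K])-o(T)}.$$

**Proof of Lemma 1.** We may take $T$ to be an integer. Let every $F_m$ fail if some fold is empty. All folds are nonempty with probability at least $\prod_k\pi_k$, and we condition on such labels.

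Choose joint types of length $T$ that converge to the law of $\xi$. Let $\mathcal T_S$ be the class of sequences having the corresponding marginal type on $S$. Then $|\mathcal T_S|=e^{TH(\xi_S)+o(T)}$.

From the first response in fold $k$, generate a symbol that equals each element of $\mathcal T_{\{k\}}$ with probability
$$\min\big(e^{-Tc_k},\,1/|\mathcal T_{\{k\}}|\big)=e^{-Tc_k+o(T)},$$
and equals a dummy value otherwise. Let $C_S$ be the event that the symbols of the folds in $S$ form an element of $\mathcal T_S$. Then $P_0(C_S)=e^{-TD(S)+o(T)}$, and $C_{S'}\subset C_S$ whenever $S\subset S'$.

Permutations of the $T$ positions act transitively on each type class. Hence
$$P_0(C_{A_m\cup B_m}\mid\mathcal G_m)=1_{C_{A_m}}\,P_0(C_{A_m\cup B_m})/P_0(C_{A_m}).$$
Take $F_m=C_{A_m\cup B_m}$. ∎

**Lemma 2.** *For $x\ge0$ and $\delta>0$, there are a profile $D$ and $\lambda>0$ such that $\lambda D(B_m\mid A_m)>x_m$ for all $m$ and $\lambda D([K])<\Lambda(x)+\delta$.*

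**Proof of Lemma 2.** Consider the points $(y_0,y)$ that satisfy $y_0\ge\lambda D([K])$ and $y_m\le\lambda D(B_m\mid A_m)$ for some $D$ and $\lambda>0$. Their closure $\mathcal K$ is a convex cone, because a positive rational combination of profiles is a multiple of a profile.

Suppose that $(\Lambda(x),x)\notin\mathcal K$. By separation, there is $(v_0,v)$ such that $v\cdot y\le v_0y_0$ on $\mathcal K$ and $v\cdot x>v_0\Lambda(x)$. The form of $\mathcal K$ forces $v_0\ge0$ and $v\ge0$. The profile $D(S)=|S|$ shows that $v_0=0$ would imply $v=0$, so $v_0>0$. Then $v/v_0\in\mathcal W$ by (A.1), which contradicts the definition of $\Lambda$.

Thus $(\Lambda(x),x)\in\mathcal K$ for every $x\ge0$. Apply this after adding $\delta/(2M)$ to each $x_m$. ∎

**Lemma 3.** *Let $\epsilon_\phi$ be the probability that the benchmark accepts, and suppose that $n+s\le\kappa N$. In a run along a uniformly random ordering of all rows, $G_t=0$ for $t>n+s$, and*
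$$P\Big\{\sum_tG_t<(1-\eta)^2L\Big\}\le2^se^{s/(1-\kappa)}(\epsilon_\phi+2\alpha^\eta)^{1/2}.$$

**Proof of Lemma 3.** Call a step active if $|r|<n$ and $k<s$. Each active step increases $|r|$ or $k$, which gives the first claim.

For a list $r=(r_1,r_2,\dots)$, define
$$Q(r)=\psi(r)\Big/\prod_{h\le|r|}f(r_1,\dots,r_{h-1};r_h,Y^*_{r_h}).$$
Appending $i$ multiplies $Q$ by $\bar\psi(r;i)/\psi(r)$, whose mean over $i\notin r$ is one. Given the data, $Q$ is therefore a positive martingale along a uniformly random list. Its initial value $\psi(\emptyset)$ has expectation at most $2\alpha$, because $\phi$ has level $\alpha$.

Call a list of length $n$ *bad* if $\phi$ accepts on it, or if $Q>\alpha^{1-\eta}$ on one of its initial segments. Let $v(r)$ be the proportion of completions of $r$ that are bad, using the observed responses. The invariance of $\phi$ and the maximal inequality give
$$\mathbb E\,v(\emptyset)\le\epsilon_\phi+2\alpha^\eta. \tag{A.2}$$

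Let $(r,k)$ be the final state of the run. Then
$$\sum_tG_t=(1-\eta)\big[\log\{\psi(r)/Q(r)\}+kB\big].$$
Suppose that $v(r)<1$. Then $Q(r)\le\alpha^{1-\eta}$. If $|r|=n$, then $\phi$ rejects and $\psi(r)\ge1$. Otherwise $kB=L$ and $\psi(r)\ge\alpha$. In both cases, $\sum_tG_t\ge(1-\eta)^2L$.

It remains to bound the probability that the final list has $v(r)=1$. Fix the data, and consider an active step with state $(r,k)$. Let $N'$ be the number of unseen rows, so that $N'\ge(1-\kappa)N$. Let $z$ be the proportion of them that would increase $k$.

The sum of $v(r,i)$ over the unseen rows $i$ is at most $(N'+k)v(r)$. By the Cauchy–Schwarz inequality, the conditional mean of $2^{-k}\sqrt{v(r)}$ after the step is at most its current value times
$$\sqrt{(1-z)(1+s/N')}+z/2\le\sqrt{1+s/N'}.$$
There are at most $N$ steps, and $k\le s$. The final list thus satisfies
$$P\{v(r)=1\mid\text{data}\}\le2^se^{s/(1-\kappa)}\sqrt{v(\emptyset)}.$$
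Now use (A.2) and Jensen's inequality. ∎

**Lemma 4.** *Fix the data, and let $B\ge1$. Choose uniformly at random an ordering of a given length, at least $n_j$, and a disjoint set $\mathcal T$ of a given size. With probability at least $1-2e^{-\eta^2s/4}$,*
$$\sum_{i\in\mathcal T}g_j(i,Y_i^*)\ge|\mathcal T|\,\Gamma_j-(1+N/\Delta_j)\eta L .$$

**Proof of Lemma 4.** Put $\lambda=\eta/(4B)$. We first show that
$$\min(y,e^B)^{\lambda(1-\eta)}+\{\eta+(1-\eta)y\}^{-\lambda}\le2,\qquad y>0. \tag{A.3}$$
For $y=e^x<e^B$, the derivative of the left side has the sign of
$$\omega(x)=(1+\lambda)\log\{\eta+(1-\eta)e^x\}-\{1-\lambda(1-\eta)\}x .$$
The function $\omega$ is convex, $\omega(0)=0$, and $\omega(B)\le2\lambda B-\eta(1-e^{-B})<0$. So $\omega\ge0$ on $(-\infty,0]$ and $\omega\le0$ on $[0,B]$. The left side of (A.3) also decreases for $y>e^B$. Its maximum is therefore at $y=1$, which proves (A.3).

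Write $z_t(i)=\log\{\eta+(1-\eta)f_t(i,Y_i^*)\}$. Let $h_t$ be the mean of $(1-e^{-\lambda z_t(i)})/\lambda$ over the rows other than $I_1,\dots,I_{t-1}$. Given $I_1,\dots,I_{t-1}$, both $I_t$ and $\mathcal T$ are uniformly distributed among these rows. Inequality (A.3) and Maclaurin's inequality give, respectively,
$$\mathbb E\big(e^{\lambda G_t}\mid I_1,\dots,I_{t-1}\big)\le1+\lambda h_t\le e^{\lambda h_t},$$
$$\mathbb E\Big(e^{-\lambda\sum_{i\in\mathcal T}z_t(i)}\Bigm|I_1,\dots,I_{t-1}\Big)\le(1-\lambda h_t)^{|\mathcal T|}\le e^{-\lambda|\mathcal T|h_t}.$$

Let bars denote means over block $j$. Iterating the first bound, and applying convexity to the second, yields
$$\mathbb E\,e^{\lambda\Delta_j(\bar G-\bar h)}\le1,\qquad \mathbb E\,e^{\lambda\{|\mathcal T|\bar h-\sum_{i\in\mathcal T}\bar z(i)\}}\le1.$$
Since $\lambda\eta L=\eta^2s/4$, Markov's inequality shows that, with the stated probability,
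$$\bar h\ge\bar G-\eta L/\Delta_j,\qquad\sum_{i\in\mathcal T}\bar z(i)\ge|\mathcal T|\bar h-\eta L.$$
This proves the claim when $\Gamma_j>0$. It is trivial when $\Gamma_j=0$. ∎

The next lemma is a case of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen (2013). We include a short proof.

**Lemma 5.** *Let $U$ have finitely many independent coordinates. Obtain $U'$ by independently keeping each coordinate with probability $\vartheta\in(0,1)$ and redrawing it otherwise. If $P(U\in F)>0$, then*
$$\mathbb E\log P(U'\in F\mid U)\ge(1-\vartheta)^{-1}\log P(U\in F).$$

**Proof of Lemma 5.** Put $a=1-\vartheta$ and $\mathsf Th(U)=\mathbb E\{h(U')\mid U\}$. By a limiting argument, it suffices to prove $\mathbb E\log\mathsf Th\ge\log\|h\|_a$ for $h$ bounded away from zero and infinity.

For one coordinate, normalize so that $\mathbb Eh=1$. For $y>0$,
$$\log(\vartheta y+a)\ge(y^a-1)/a-a(y-1).$$
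Indeed, equality holds at $y=1$. The derivative of the difference is $\vartheta/(\vartheta y+a)+a-y^{-\vartheta}$, and it has the sign of $y-1$ by the weighted arithmetic–geometric mean inequality. Put $y=h(U)$, take expectations, and use $z-1\ge\log z$.

For more coordinates, write $\mathsf T=\mathsf T_1\mathsf T'$, and let $\|\cdot\|_{a,1}$ be taken in the first coordinate. The one-coordinate case and the concavity of $\|\cdot\|_{a,1}$ give
$$\mathbb E\log\mathsf Th\ge\mathbb E\log\|\mathsf T'h\|_{a,1}\ge\mathbb E\log\mathsf T'\|h\|_{a,1}.$$
Induction completes the proof. ∎

**Proof of Theorem 1.**

(a) Let $w\in\mathcal W$, and ignore the splits with zero weight. By monotone convergence, we may assume that the $E_m$ are bounded. Condition on the predictors, the labels and the auxiliary random numbers. The responses in different folds are then independent under $P_0$.

Let $G=\prod_mE_m^{w_m}$, and assume that $\mathbb E_0G>0$. Define $dP=G\,dP_0/\mathbb E_0G$. Let $h_S$ be the density of $P$ with respect to $P_0$ on the folds in $S$, and put $D(S)=\mathbb E_P\log h_S$, which is finite.

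Discretize the responses of each fold by a finite partition. The resulting relative entropies form a profile, in which $c_k$ is the cross-entropy for fold $k$. They converge to $D$ along increasing partitions that generate the Borel sets. Hence $D$ satisfies the inequality in (A.1).

By Jensen's inequality,
$$\mathbb E_P\log\frac{E_mh_{A_m}}{h_{A_m\cup B_m}}\le\log\mathbb E_0(E_mh_{A_m})\le0 .$$
Thus $\mathbb E_P\log E_m\le D(B_m\mid A_m)$, and
$$\log\mathbb E_0G=\sum_mw_m\mathbb E_P\log E_m-D([K])\le0.$$

Conversely, if $w\notin\mathcal W$, take a profile that violates (A.1). Let $E_m$ be $1_{F_m}$ divided by the upper bound in Lemma 1. These are split e-values, and $\mathbb E_0\prod_mE_m^{w_m}\to\infty$ as $T\to\infty$.

(b) For the tail bound, apply (a) to $E_m=e^{x_m}1\{p_m\le e^{-x_m}\}$ and optimize over $w$.

Next, suppose that $\Lambda(-\log p_1,\dots,-\log p_M)\ge s$, and put $y_m=\min(\lfloor-\log p_m\rfloor,\lceil s\rceil)$. Then $\Lambda(y)\ge s-M$, and $p_m\le e^{-y_m}$ for all $m$. The vector $y$ has at most $(s+2)^M$ possible values. A union bound shows that the event has null probability at most $(s+2)^Me^{M-s}$.

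(c) Suppose that a valid rule contains a point $(e^{-Lx_m})_m$ with $\Lambda(x)<1-\delta$. Then $x\in[0,1]^M$. Round $x$ up to a point $x'$ of a grid with mesh $\delta/(2M)$, so that $\Lambda(x')\le1-\delta/2$.

Apply Lemma 2 to $x'$ with tolerance $\delta/4$, and then Lemma 1 with $T=\lambda L$. For large $L$, we obtain events with
$$P_0(F_m\mid\mathcal G_m)\le e^{-Lx_m},\qquad P_0\Big(\bigcap_mF_m\Big)>\alpha.$$
Only finitely many $x'$ occur, so the required size of $L$ depends only on $\mathcal D$ and $\delta$.

Set $p_m=e^{-Lx_m}$ on $F_m$ and $p_m=1$ elsewhere. These are split p-values, and the rule rejects them with null probability greater than $\alpha$. This is a contradiction. ∎

**Proof of Theorem 2.**

*Step 1: Constants.* We may assume that $\delta<1$. Let $w$ attain the maximum in (3.1). Taking $t=t_{j-1}$ there gives
$$\sum_{m:\,a_m\ge t_j}w_mb_m\ge\rho^*-t_{j-1}=\frac{u_J-u_{j-1}}\kappa,\qquad1\le j\le J. \tag{A.4}$$
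Let $C=1+2/\min_j(u_j-u_{j-1})$, which bounds $1+N/\Delta_j$ for large $N$. Choose $\eta$ so small that
$$\kappa^{-1/2}(1-\eta)^3-MC\eta\ge1+\eta .$$
Put
$$\delta_1=\frac{\delta}{4MJ},\qquad\vartheta=\kappa^{1/(2J)},\qquad c_0=(\delta_1/2)^{J/(1-\vartheta)}.$$
Choose $R$ so that $\epsilon_R=R^{-1}\log(2/\delta_1)\le c_0/(4J)$. Then choose $s$ so that $2MJRe^{-\eta^2s/4}\le\delta/4$.

Finally, take $\delta_0$ small enough for the requirements below. In particular, we require $B\ge1$, $n+s\le n_J$ and $s_\alpha\le(1+\eta)L$.

Call the data *good* if, given the data, a run along a uniform ordering has total gain at least $(1-\eta)^2L$ with probability greater than $1-c_0/2$. By Lemma 3 and Markov's inequality, the data are good with probability at least $1-\delta/4$ when $\delta_0$ is small. We now fix good data. All remaining probabilities refer to the labels and the randomization.

*Step 2: Rates that each search reaches.* In Algorithm 2, $S_j$ contains each row independently with probability $t_j$. The law of the largest of its $R$ rates, denoted by $\widehat\Gamma_j$, is therefore the same for every split that uses $j$. Choose $\gamma_j\ge0$ with
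$$P(\widehat\Gamma_j<\gamma_j)\le\delta_1\le P(\widehat\Gamma_j\le\gamma_j).$$
We claim that
$$\sum_{j=1}^J\Delta_j\gamma_j\ge(1-\eta)^2L. \tag{A.5}$$

Let $\chi_j(S)$ be the probability that one repetition of the search, started from $S_j=S$, gives $\Gamma_j>\gamma_j$. Then $\mathbb E\{1-\chi_j(S_j)\}^R\ge\delta_1$. Hence the family $\mathcal F_j=\{S:\chi_j(S)\le\epsilon_R\}$ has probability at least $\delta_1/2$.

We couple the $J$ searches to a single run. Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. Given $U$, form independent copies $U^{(1)},\dots,U^{(J)}$ as in Lemma 5, and put $S_j'=\{i:U_i^{(j)}\le t_j\}$. Each $S_j'$ has the law of $S_j$. By Jensen's inequality and Lemma 5,
$$P(S'_j\in\mathcal F_j\text{ for all }j)=\mathbb E\prod_jP(S'_j\in\mathcal F_j\mid U)\ge c_0 .$$

Let $\mathcal C$ be the set of rows whose coordinates were kept in all $J$ copies. List $\mathcal C$ in increasing order of $U_i$, followed by the other rows in random order. By symmetry, this is a uniform ordering of all rows.

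The set $\mathcal C\cap S'_j$ is an initial segment of this ordering. Given $S'_j$, it keeps each row of $S'_j$ independently with probability $\vartheta^J=\sqrt\kappa$, and its order is uniform. It is thus distributed as one repetition of the search from $S'_j$.

For large $N$, with probability at least $1-c_0/4$, each segment $\mathcal C\cap S_j'$ has at least $n_j$ rows. So, with probability at least $c_0-J\epsilon_R-c_0/4\ge c_0/2$, the run along our ordering has $\Gamma_j\le\gamma_j$ for every $j$. On this event, its total gain is at most $\sum_j\Delta_j\gamma_j$. Because the data are good, (A.5) follows.

*Step 3: Aggregation.* Put $\bar\gamma_0=0$ and $\bar\gamma_j=\max_{h\le j}\gamma_h$. Let $j(m)$ be the largest $j\le J$ with $t_j\le a_m$. Each of the following statements fails with probability at most $\delta/4$.

- Every split $m$ selects a rate of at least $\bar\gamma_{j(m)}$. This follows from the choice of the $\gamma_j$.
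- Every recorded score satisfies the conclusion of Lemma 4 on the test set of its split. To see this, condition on the sizes of the ordering and the test set, and take a union bound over at most $MJR$ scores.
- Every test set has at least $\sqrt\kappa\,b_mN$ rows, provided that $N$ is large.

When all three hold, $T_m\ge\sqrt\kappa\,b_mN\bar\gamma_{j(m)}-C\eta L$ for every $m$. Summation by parts and (A.4) give
$$\sum_mw_mb_m\bar\gamma_{j(m)}\ge\frac1\kappa\sum_j(\bar\gamma_j-\bar\gamma_{j-1})(u_J-u_{j-1})=\frac1\kappa\sum_j\bar\gamma_j(u_j-u_{j-1}).$$
For large $N$, we have $N(u_j-u_{j-1})\ge(1-\eta)\Delta_j$. By (A.5),
$$\Lambda(-\log p_1,\dots,-\log p_M)\ge\sum_mw_mT_m\ge\{\kappa^{-1/2}(1-\eta)^3-MC\eta\}L\ge s_\alpha.$$
Thus (2.3) rejects with probability at least $1-\delta$. ∎

**Proof of Theorem 3.**

*Step 1: The alternatives.* The minimum in (3.1) is attained at one of the $t_j$. By the minimax theorem, there is a probability vector $(\mu_j)$ such that
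$$\operatorname{eff}(\mathcal D)=\sum_j\mu_jt_j+\Lambda(y),\qquad y_m=b_m\sum_{j:\,t_j<a_m}\mu_j .$$
Take $0<\zeta<\rho-\operatorname{eff}(\mathcal D)$ and put $\tau_j=t_j+\zeta$. Then $\sum_j\mu_j(\rho-\tau_j)>\Lambda(y)$. Discard the zero weights and rescale the others. This gives numbers $r_j>0$ with
$$\sum_jr_j(\rho-\tau_j)>1>\Lambda(x),\qquad x_m=b_m\sum_{j:\,t_j<a_m}r_j. \tag{A.6}$$

Let $\mathbf X_1$ consist of one group of $\nu_j=\lceil e^{r_j\tau_jL}\rceil$ predictors for each remaining $j$. Let $\Theta_N$ contain all vectors with exactly one nonzero entry in each group $j$, equal to $(2r_jL/N)^{1/2}$.

*Step 2: The benchmark.* Use $n=\lfloor\rho N\rfloor$ rows. For each $\theta\in\Theta_N$, compute the sample partial correlation $\widehat c_\theta$ of $\mathbf Y$ and $\mathbf X_1\theta$ given $\mathbf Z$. Reject if
$$\max_\theta\widehat c_\theta>\{2(L+\log|\Theta_N|)/(n-q-1)\}^{1/2}.$$
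This test is invariant. It has level $\alpha$ by the spherical cap bound $P_0(\widehat c_\theta>u)\le e^{-(n-q-1)u^2/2}$.

At the true $\theta$,
$$\sqrt n\,\widehat c_\theta=\Big(2\rho L\sum_jr_j\Big)^{1/2}\{1+o_P(1)\},$$
whereas $\log|\Theta_N|=L\sum_jr_j\tau_j+O(1)$. By (A.6), the power tends to one. By symmetry, the power is the same at every $\theta$. This proves (a).

*Step 3: Independent responses.* For (b), draw $\theta$ uniformly from $\Theta_N$. We show that the conditional law of $\mathbf Y^*$ may be replaced by $N(\mathbf X_1\theta,\mathbf I)$, at a total variation cost of $o(1)$. By invariance, take $\mathbf Y=\mathbf X_1\theta+\boldsymbol\varepsilon$.

Under both laws, the components in the range of $\mathbf P$ and in its orthogonal complement are independent. The first components differ by the shift $\mathbf P\mathbf X_1\theta$, and $\mathbb E\|\mathbf P\mathbf X_1\theta\|^2=(q+1)\|\theta\|^2\to0$.

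For the second components, put $\mathbf m=(\mathbf I-\mathbf P)\mathbf X_1\theta$, and use polar coordinates with radius $\varrho$ and direction $\mathbf v$. Relative to the standard normal law, the density of $(\mathbf I-\mathbf P)\mathbf Y$ is
$$\exp(\varrho\,\mathbf m^{\mathrm T}\mathbf v-\|\mathbf m\|^2/2).$$
The density of $(\mathbf I-\mathbf P)\mathbf Y^*$ is the average of this expression over $\varrho\sim\chi_{N-q-1}$. By Jensen's inequality, the log ratio of the first density to the second is at most
$$(\varrho-\mathbb E\chi_{N-q-1})\,\mathbf m^{\mathrm T}\mathbf v.$$
Under the first law, this is $O_P(1)\,O_P(L/\sqrt N)=o_P(1)$. The total variation distance therefore tends to zero, and we make the replacement.

*Step 4: Three facts about one split.* Fix $m$ and $\epsilon>0$, and let $F=\{p_m\le e^{-(x_m+\epsilon)L}\}$. Call group $j$ *hidden* if $t_j\ge a_m$.

(i) The following hold with probability tending to one. The training and test sets have sizes $\{a_m+o(1)\}N$ and $\{b_m+o(1)\}N$. All entries of $\mathbf X_1$ are at most $N^{1/10}$ in absolute value. Every entry of the Gram matrix of $\mathbf X_1$ on the test rows is within $N^{2/3}$ of its mean given the labels. These statements follow from Gaussian and Bernstein tail bounds, because $\log p=N^{o(1)}$. On this event,
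$$\sum_{\text{test rows}}(\mathbf X_{1i}^{\mathrm T}\theta')^2=b_mN\|\theta'\|^2+o(L),$$
uniformly over vectors $\theta'$ with a bounded number of nonzero entries, each $O(\sqrt{L/N})$.

(ii) Let $\widehat S$ be a possibly randomized function of $\mathcal G_m$, with $|\widehat S|\le d$ and $\log d=o(L)$. With probability tending to one, $\widehat S$ misses the active predictor of every hidden group $j$.

To prove this, compare with the model in which the coefficient of that predictor is zero. There, its index is independent of $\mathcal G_m$, so it lies in $\widehat S$ with probability at most $d/\nu_j$. The log likelihood ratio for $(\theta,\mathcal G_m)$ is $r_ja_mL+o_P(L)$ under the original model. The probability in question is thus at most
$$e^{r_j(a_m+\zeta/2)L}\,d/\nu_j+o(1)=o(1).$$

(iii) Suppose that, given $\mathcal G_m$, the test responses are $N(\mathbf m,\mathbf I)$ with $\|\mathbf m\|^2/2\le(x_m+\epsilon/2)L$. Truncate their likelihood ratio at $e^{(x_m+3\epsilon/4)L}$. The conditional validity of $p_m$ shows that $F$ has conditional probability at most
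$$e^{-\epsilon L/4}+P\{\|\mathbf m\|\,N(0,1)>\epsilon L/4\}=o(1).$$

*Step 5: Screened p-values.* Let $p_m$ be of type (C2). Condition on $\theta$, the labels, the training rows and the auxiliary random numbers. In the test rows, replace $\theta$ by its restriction $\theta_{\widehat S}$ to the selected columns.

For the variables that $p_m$ uses, this only changes the error variance from $1+O(L/N)$ to one. The total variation cost is $O(L/\sqrt N)$. By (ii), $b_mN\|\theta_{\widehat S}\|^2/2\le x_mL$ with probability tending to one. Facts (i) and (iii) give $P(F)\to0$.

*Step 6: Additive p-values.* Let $p_m$ be of type (C1). Fix an integer $R$ with $\sum_jr_j/R<\epsilon/4$. Given $\mathcal G_m$, draw $\theta^1,\dots,\theta^R$ independently from the posterior distribution. Then draw independent vectors of test responses $\mathbf y^1,\dots,\mathbf y^R$ under these parameters. By Jensen's inequality, all $R$ vectors lie in $F$ with probability at least $P(F)^R$.

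For each test row $i$, apply an independent uniform cyclic shift to $(y_i^1,\dots,y_i^R)$. Call the resulting vectors $\widetilde{\mathbf y}^1,\dots,\widetilde{\mathbf y}^R$. The shifts preserve the sum of the $R$ additive statistics. Hence, if all the original vectors lie in $F$, at least one shifted vector does. The shifted vectors have a common law, so
$$P(F)^R\le R\,P(\widetilde{\mathbf y}^1\in F). \tag{A.7}$$

Given $\mathcal G_m$ and the $\theta^l$, the coordinates of $\widetilde{\mathbf y}^1$ are independent. The $i$th has law $R^{-1}\sum_lN(\mathbf X_{1i}^{\mathrm T}\theta^l,1)$. Let $\bar\theta=R^{-1}\sum_l\theta^l$ and $z_l=\mathbf X_{1i}^{\mathrm T}(\theta^l-\bar\theta)$. Since $\sum_lz_l=0$, on the event in (i) the $\chi^2$-divergence of this mixture from $N(\mathbf X_{1i}^{\mathrm T}\bar\theta,1)$ is
$$R^{-2}\sum_{l,l'}e^{z_lz_{l'}}-1\le\max_lz_l^4=O(L^2N^{-8/5}).$$
The sum of these bounds over the test rows tends to zero. We may therefore treat $\widetilde{\mathbf y}^1$ as Gaussian with coefficient vector $\bar\theta$.

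Each pair $(\theta^l,\mathcal G_m)$ has the law of $(\theta,\mathcal G_m)$, and the other posterior draws are randomized functions of $\mathcal G_m$. By (ii), with probability tending to one, the $R$ draws have distinct active predictors in every hidden group. In that case,
$$b_mN\|\bar\theta\|^2/2\le\Big(x_m+\sum_jr_j/R\Big)L.$$
Facts (i) and (iii) show that the right side of (A.7) tends to zero. Again $P(F)\to0$.

*Step 7: Conclusion.* With probability tending to one,
$$\Lambda(-\log p_1,\dots,-\log p_M)\le\{\Lambda(x)+M\epsilon\}L.$$
By (A.6), we can choose $\epsilon$ so that $\Lambda(x)+M\epsilon<1$. By Theorem 1(c), no valid rule rejects such a vector of p-values once $\alpha$ is small. This proves (b). ∎

**Proof of Proposition 1.** Take a large integer $T$, and a uniformly random polynomial of degree less than $\lfloor Tt\rfloor$ over a sufficiently large finite field $\mathbb F$. Let $\xi_k$ consist of its values at $\lceil T\pi_k\rceil$ points, with all points distinct. Put $c_k=\lceil T\pi_k\rceil\log|\mathbb F|$.

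Any $\lfloor Tt\rfloor$ values determine the polynomial. Therefore
$$D([K])=\{T(1-t)+O(1)\}\log|\mathbb F|,$$
and $D(B_m\mid A_m)\ge Tb_m\log|\mathbb F|$ whenever $a_m\ge t$. Substituting into (A.1) and letting $T\to\infty$ proves (3.2).

Taking $t=t_{j-1}$ in (3.1) and using (3.2) at $t_j$ gives $\operatorname{eff}(\mathcal D)\le1-(t_j-t_{j-1})$. Taking $t=\max_ma_m$ gives the corresponding bound for the last interval.

For a forward design, the chain rule shows that $(1,\dots,1)\in\mathcal W$. This vector attains all of these bounds. Finally, $M$ points leave a gap of at least $1/(M+1)$, with equality when they are equally spaced. ∎

**Proof of Proposition 2.** Let $w$ attain $\rho^*=\operatorname{eff}(\mathcal D)>0$. Define $J$ as in Section 3.2, and put $v_j=\min(t_j,\rho^*)$. By (A.4),
$$\sum_{m:\,a_m\ge t_j}w_m(1-a_m)\ge v_J-v_{j-1}.$$
The numbers $1/(1-v_j)$ increase with $j$. Example 1, summation by parts and the arithmetic–geometric mean inequality give
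$$1\ge\sum_mw_m\ge\sum_{j=1}^J\frac{v_j-v_{j-1}}{1-v_j}\ge J\{(1-\rho^*)^{-1/J}-1\}.$$
Since $J\le M$, it follows that $\rho^*\le1-(1+1/M)^{-M}$.

For equality, take $b_m=1-a_m=(1+1/M)^{-m}$ and $w_m=1/M$. Then $w_mb_m=a_m-a_{m-1}$, with $a_0=0$, and the minimum in (3.1) equals $a_M$. ∎
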